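# Lasso type lag selection for sparse autoregressions with arbitrary roots and symmetric ARCH type errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lasso is a standard tool for selecting a few relevant lags in a long autoregression. However, its high-dimensional theory needs stability or a prescribed unit root structure. Therefore, an iterative lasso algorithm is presented that needs no condition on the location of the roots. The model is univariate and has at most $s$ non-zero coefficients among $p$ lags, with known $s$ and bounded $\ell_1$ norm. It starts from rest or from moderate initial values. The errors have independent symmetric signs, bounded fourth moments and volatility bounded below. For every root configuration, the squared estimation error is $O_P(s^2\log^8 n/n)$ if $ps\log^8 n=o(n)$. The estimator is sign consistent if $ps^2\log^8 n=o(n)$ and the non-zero coefficients exceed $2\sqrt{s/n}\,\log^4 n$ in modulus. One factor $s$ can be replaced by a quantitative bound on root multiplicities. When this bound is fixed and $s\le\sqrt n$, the rate is optimal up to logarithms. The main tool is an initial estimator whose relative error depends on the noise alone, up to a negligible remainder. Applications to AR-ARCH and seasonal models are discussed.

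## 1 Introduction

Subset selection in long autoregressions is one of the main uses of the lasso of Tibshirani (1996) in time series analysis. For stationary processes the theory is well developed, see e.g. Nardi and Rinaldo (2011), Basu and Michailidis (2015) and Wong et al. (2020). Ziel (2016) proposed an iteratively reweighted adaptive lasso for conditionally heteroscedastic errors. His theorem on sign consistency assumes stationarity, eigenvalue bounds and a sufficiently accurate initial estimator.

Unfortunately, long lags are often needed exactly where these assumptions are doubtful. Ziel fits 700 lags to hourly electricity data with strong daily and weekly patterns. A single weekly difference already has 168 unit roots, and an arbitrarily small change in its coefficient makes all of them stable or all of them explosive. Hence it is natural to ask whether lag selection needs any knowledge of the roots.

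For a fixed order, least squares is consistent for arbitrary roots (Lai and Wei, 1983). Magdalinos and Petrova (2025) obtain uniform inference for one arbitrary real root. Results on selection and shrinkage allow particular forms of non-stationarity. They cover integrated autoregressions (Ing et al., 2012; Kock, 2016), a fixed set of unit roots (Huang et al., 2025), and integrated or cointegrated predictors (Mei and Shi, 2024; Chen et al., 2026). We know of no selection guarantee for a growing number of lags that covers all root configurations.

There are two difficulties. The usual lasso argument needs a penalty above the largest score, and the scores grow with the size of the regressors. Thresholding the least squares estimator is not an obvious remedy either. Its bias formula (Shaman and Stine, 1988) suggests errors of order $p/n$, which exceed $n^{-1/2}$ once $p>\sqrt n$.

We derive an algorithm that avoids both. Under the conditions on the coefficients, errors and initial values listed in the abstract, it handles stable, unit and explosive roots in any combination. If $s$ is at most a power of $\log n$, it attains the rate $n^{-1/2}$ up to logarithms, and $p$ may be within a logarithmic factor of $n$. It needs the zeros of two polynomials and about $\log n$ convex projections, but no search over subsets.

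The starting idea is homomorphic deconvolution with exponential weighting (Oppenheim et al., 1968; Schafer, 1969): after taking logarithms, filter and noise separate additively. Bhansali (1974) estimated stationary predictors by a related spectral factorisation, and Fay et al. (2002) studied nonlinear functionals of the periodogram. Our treatment of explosive roots resembles the removal of Froissart doublets from Padé approximants (Gilewicz and Pindor, 1997). What we add is a separation that holds uniformly in the roots, a bound for the noise term under fourth moments, and an iteration that turns both into sparse recovery.

The model is stated in Section 2 and the algorithm in Section 3. Section 4 gives the asymptotic results and Section 5 their applications. All longer proofs are in the appendix.

## 2 The considered autoregressive model

We observe $Y_1,\dots,Y_n$ from
$$
Y_t=\sum_{j=1}^p\phi_jY_{t-j}+\varepsilon_t,\qquad \varepsilon_t=\sigma_tZ_t. \tag{1}
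$$
The number of candidate lags $p$ and the vector $\phi$ may depend on $n$. The initial values $Y_0,Y_{-1},\dots$ are not observed. They enter through $\iota_t=\sum_{j\ge t}\phi_jY_{t-j}$, which vanishes if the process starts from rest.

Introduce the polynomials
$$
a(z)=1-\sum_{j=1}^p\phi_jz^j,\qquad Y(z)=\sum_{t=1}^nY_tz^t,\qquad E(z)=\sum_{t=1}^n(\varepsilon_t+\iota_t)z^t .
$$
Then (1) reads
$$
aY\equiv E \pmod{z^{n+1}}. \tag{2}
$$
Zeros of $a$ on the unit circle are unit roots, and zeros inside it are explosive.

Estimators of $a$ are treated as power series modulo $z^{p+1}$. Their products, quotients, logarithms and exponentials are taken in this sense. The norms $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to coefficient vectors. Furthermore, $\|u\|_{\rm op}$ is the spectral norm of the triangular Toeplitz matrix of multiplication by $u$. This norm is submultiplicative, and
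$$
\|uv\|_2\le\|u\|_{\rm op}\|v\|_2,\qquad \|u\|_{\rm op}\le\max_{|z|=1}\Big|\sum_{j\le p}u_jz^j\Big| .
$$

## 3 Estimation algorithm

The algorithm has one tuning parameter $\mu\ge1$. Any upper bound on the number of non-zero coefficients is a valid choice. Put $\ell=\log n$ and
$$
m=\frac{n}{\mu\ell^2},\qquad \rho=e^{-1/m},\qquad \theta=e^{-\ell^{3/2}},\qquad \lambda=\ell^4\sqrt{\frac\mu n},\qquad \delta=\lambda\sqrt p .
$$

For a non-zero polynomial $P$ with zeros $\zeta$, counted with multiplicity, define
$$
P^\sharp(z)=\prod_{|\zeta|\ge\rho}(1-z/\zeta)\prod_{|\zeta|<\rho}(1-\bar\zeta z/\rho^2).
$$
So the zeros inside the circle $|z|=\rho$ are reflected to the outside. Clearly $(PQ)^\sharp=P^\sharp Q^\sharp$. Let $\int$ denote the average over $\omega\in[0,2\pi]$. Expanding each factor gives
$$
(\log P^\sharp)_j=2\rho^{-j}\int e^{-ij\omega}\log|P(\rho e^{i\omega})|,\qquad j\ge1. \tag{3}
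$$

To motivate the algorithm, suppose that $a$ has no zeros in $|z|\le\rho$ and ignore the truncation in (2). Then $1/Y^\sharp=a/E^\sharp$. Thus $1/Y^\sharp$ estimates $a$ with a relative error that involves only $E$.

Explosive roots make the truncation matter. Therefore we replace $Y$ by a rational function $r/b$ and find these roots among its poles. The later steps linearise the logarithm and use sparsity to remove the error of the linearisation.

Let $X$ be the $n\times(p+1)$ matrix with entries $Y_{t-j}$, $0\le j\le p$, where unobserved values are replaced by zero.

> 1. Draw $b\sim N(0,(I+X'X)^{-1})$ and put $r=Xb$. Form $b(z)=\sum_{j=0}^pb_jz^j$ and $r(z)=\sum_{t=1}^nr_tz^t$.
> 2. Let $\mathcal Z$ consist of the zeros $\zeta$ of $b$, with multiplicity, for which $|\zeta|<\rho$ and $|r(\zeta)|\ge\theta$. Compute
> $$\widehat a=\frac{b^\sharp}{r^\sharp}\prod_{\zeta\in\mathcal Z}\frac{1-z/\zeta}{1-\bar\zeta z/\rho^2}.$$
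> 3. Put $\mathcal K=\{c:\ c_0=1,\ \|c/\widehat a-1\|_{\rm op}\le\delta\}$, $c^{[0]}=\widehat a$ and $k=1$.
> 4. With the working response $y^{[k]}=c^{[k-1]}\big(1+\log(\widehat a/c^{[k-1]})\big)$, solve the lasso problem
> $$a^{[k]}=\operatorname*{arg\,min}_{c:\,c_0=1}\ \|y^{[k]}-c\|_2^2+2\lambda\sum_{j=1}^p|c_j| .$$
> 5. If $k\ge\ell$, return $\widehat\phi_j=-a^{[k]}_j$. Otherwise let $c^{[k]}$ be the Euclidean projection of $a^{[k]}$ onto $\mathcal K$, increase $k$ by one and go to step 4.

Step 4 is soft thresholding, and the projection in step 5 is a semidefinite program. If all observations vanish, we return zero.

## 4 Asymptotics of the algorithm

Let $d(z)$ be the minimum of $1$ and the distance from $z$ to the zeros of $a$. We use the following assumptions, with constants that do not depend on $n$.

- **(a)** At most $s\ge1$ of the $\phi_j$ are non-zero, and $\|a\|_1\le R$ for a constant $R\ge2$.
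- **(b)** The $Z_t$ are i.i.d. with a fixed law and $P(Z_t\ne0)>0$. Moreover, $\sigma_t\ge\sigma_{\min}>0$ and $\sup_{n,t}\mathbb E\varepsilon_t^4<\infty$.
- **(c)** We have $Z_t=\xi_t|Z_t|$ with i.i.d. fair signs $\xi_t$. These are independent of the $\sigma$-field $\mathcal M$ generated by the initial values and all $\sigma_t$ and $|Z_t|$.
- **(d)** $\sum_t|\iota_t|=O_P(m^{1/4})$.
- **(e)** $|a(z)|\ge\frac13\big(d(z)/n^2\big)^\mu$ for $|z|\le1$.
- **(f)** $p\mu\ell^8/n\to0$, that is, $\delta\to0$.

Assumptions (b) and (c) require neither stationarity nor mixing of the volatility. Assumption (d) holds for a start from rest. It also holds for any fixed finite-order model with fixed, possibly random, initial values. Assumption (e) says that the zeros behave as if their multiplicity were at most $\mu$. It restricts only the tuning parameter, as part (i) of the next result shows.

**Proposition 1.** *Let $p\le n/2$ and $n\ge6$.*

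1. *Under (a), assumption (e) holds with $\mu=s$.*
2. *For integer $\mu$, it holds if $a=a_*\prod_{i=1}^{\mu-1}(1-\vartheta_iz^{S_i})$, where $|a_*|\ge n^{-2}$ on the unit disc and the $\vartheta_i$ and $S_i$ are arbitrary.*
3. *For every $\phi$, the model with coefficients $\tau\phi$ satisfies (e) with $\mu=1$ for all $\tau\in[0,1]$ outside a set of length at most $44p/n^2$.*

The first theorem describes the initial estimator.

**Theorem 1.** *Assume (a) to (f). With probability tending to one, there is a real polynomial $a^\circ$ of degree at most $p$ with $a^\circ(0)=1$ such that*
$$
\widehat a=a^\circ\exp(N),\qquad \|a^\circ-a\|_2\le n^{-2},\qquad \|N+\log E^\sharp\|_\infty\le n^{-7},
$$
*where all series are taken modulo $z^{p+1}$. Moreover,*
$$
\|N\|_\infty=O_P\big(\ell^3\sqrt{\mu/n}\big),\qquad \|N\|_{\rm op}=O_P\big(\ell^{7/2}\sqrt{\mu p/n}\big).
$$

For a start from rest, $E^\sharp$ is a function of the errors alone. So, for given $\mu$, the leading relative error is the same random series for white noise, for a seasonal random walk and for an explosive process.

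**Theorem 2.** *Assume (a) to (f). With probability tending to one,*
$$
\|\widehat\phi-\phi\|_2^2\le\frac{9\,s\mu\log^8n}{n}.
$$
*If also $sp\mu\ell^8/n\to0$, then with probability tending to one no irrelevant lag is selected and $\|\widehat\phi-\phi\|_\infty\le2\lambda$. If, in addition, every non-zero $|\phi_j|$ exceeds $2\lambda$, then*
$$
P\big(\operatorname{sign}(\widehat\phi)=\operatorname{sign}(\phi)\big)\to1 .
$$

Taking $\mu=s$ gives the statements in the abstract. The theorems hold along every sequence of models satisfying the assumptions, so they are uniform in the roots. The proof also shows that if $p\mu\le n^{1-\gamma}$, any fixed number of iterations $k>1/\gamma$ suffices.

For $s\le\min(p,\sqrt n)$, the rate $s/n$ cannot be improved even in stable models. To see this, take standard Gaussian errors and a start from rest. Let the first $s$ coefficients range over $\{0,1/(4\sqrt n)\}$ and set the others to zero. Then $\mathbb EY_t^2\le2$, so two models differing in one coefficient have Kullback–Leibler divergence at most $1/16$. By Pinsker's inequality, under the uniform prior every rule misclassifies each coefficient with probability at least $3/8$. It therefore misclassifies at least $s/8$ of them with probability at least $1/4$. Hence every estimator has squared error at least $s/(512n)$ with that probability, for some $\phi$.

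## 5 Applications to AR-ARCH type models

### 5.1 AR-ARCH model

Consider the power-ARCH equation
$$
\sigma_t^\gamma=\alpha_0+\sum_{j\ge1}\alpha_j|\varepsilon_{t-j}|^\gamma,\qquad \alpha_0>0,\quad\alpha_j\ge0,\quad\gamma>0,
$$
with symmetric $Z_t$ independent of the past. The volatility does not depend on the signs, so (c) holds. Assumption (b) holds if the fourth moments are bounded. The same applies to GARCH equations, and to periodic coefficients or structural breaks in the volatility equation with intercept bounded below.

The volatility model is not needed for selecting the lags. It can be used afterwards, by running the reweighting scheme of Ziel (2016) without penalty on the selected lags. Under the conditions for sign consistency, this refit equals the corresponding fit on the true lags with probability tending to one.

### 5.2 Seasonal unit roots

Let
$$
a(z)=(1-z)(1-z^{S_1})(1-z^{S_2})\,a_*(z),
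$$
where $a_*$ is sparse, has bounded $\ell_1$ norm and is bounded away from zero on the unit disc. Proposition 1 allows $\mu=4$. The periods need not be known, and they may grow at any rate compatible with $p\log^8n=o(n)$. Under (b) to (d), the squared error is $O_P(s\log^8n/n)$, although the number of unit roots may be almost proportional to $n$. Nothing changes if some of the three differences are replaced by stable or explosive factors $1-\vartheta z^S$.

### 5.3 General lag patterns

For an arbitrary lag pattern, part (iii) of Proposition 1 allows $\mu=1$ on all but a vanishing fraction of each segment $\{\tau\phi:0\le\tau\le1\}$. So the additional factor $s$ in the worst-case bound is needed only for exceptional coefficients.

## 6 Summary and conclusion

An iterative lasso algorithm for sparse autoregressions with symmetric conditionally heteroscedastic errors was described. Under (a) to (d) and the stated growth and signal conditions, it is consistent and sign consistent wherever the roots lie.

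Several questions remain open. We do not know whether the factor $\mu$ is necessary. Assumption (c) excludes leverage effects, and (d) can fail for a stationary start when the true lags are very long. The tuning sequences were chosen for the proofs and are far too conservative for ordinary sample sizes. Rounding errors and finite sample performance have not been studied. Finally, the argument uses the commutativity of scalar filters, so multivariate models need a further idea.

## 7 Appendix

Throughout, $C$ denotes constants. Outside Section 7.1, $n$ is sufficiently large. Norms of functions of $\omega$ are written $\|\cdot\|_{L^i}$, and $\|\cdot\|_q$ is the $q$-th moment norm of a random variable.

For a real function $F$ of independent fair signs, put
$$
D_tF=\tfrac12\big(F|_{\xi_t=1}-F|_{\xi_t=-1}\big),\qquad |DF|^2=\sum_t(D_tF)^2 .
$$
We use two published inequalities. The first follows from Theorem 2 of Boucheron et al. (2005):
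$$
\|F-\mathbb EF\|_q\le C\sqrt q\,\big\||DF|\big\|_q,\qquad q\ge2. \tag{4}
$$
The second is due to Bentkus (2005). If $V_t$ are independent centred vectors in $\mathbb R^2$ whose sum has invertible covariance $\Sigma$, then for every convex set $A$,
$$
\Big|P\Big(\sum_t V_t\in A\Big)-P\big(N(0,\Sigma)\in A\big)\Big|\le C\sum_t\mathbb E|\Sigma^{-1/2}V_t|^3. \tag{5}
$$

### 7.1 Proof of Proposition 1

For (i), we may assume that exactly $s\ge1$ coefficients are non-zero. Fix $|z|\le1$ with $d=d(z)>0$. By factorisation, $|a|\le e|a(z)|$ on the disc of radius $d/p$ around $z$.

The operator $\prod_{j:\phi_j\ne0}(1-j^{-1}z\partial_z)$ maps $a$ to the constant $1$. Apply its factors one at a time, each time reducing the radius by $d/(ps)$. By Cauchy's estimate, each factor multiplies the supremum by at most $1+2ps/d\le n^2/d$. Hence $1\le e(n^2/d)^s|a(z)|$.

For the other parts we show the following. If no critical value of $a$ has modulus below $x\in(0,1]$, then
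$$
|a(z)|\ge x\,d(z)/32\qquad(|z|\le1). \tag{6}
$$
This is clear if $w=a(z)$ has $|w|>x/4$. Otherwise let $g$ be the inverse branch of $a$ on the disc of radius $x$ around $0$ with $g(w)=z$. It is univalent, and it omits $0$ because $a(0)=1$. Koebe's quarter theorem on the disc of radius $x/2$ around $w$ gives $|g'(w)|\le8/x$. Koebe's growth theorem then gives $|g(0)-z|\le32|w|/x$. As $g(0)$ is a zero of $a$, (6) follows.

For (ii), apply (6) with $x=1$ to each factor $1-\vartheta_iz^{S_i}$.

For (iii), take $x=11/n^2$. The critical values of the scaled polynomial are $1-\tau v$ for at most $p$ numbers $v$ not depending on $\tau$. The inequality $|1-\tau v|<x$ forces $|v|>1/2$. So it holds on an interval of length at most $4x$. ∎

### 7.2 Small values

Call a point $z$ *good* if $|E(z)|\ge2\theta$ and $|r(z)|\ge2\theta$.

**Lemma 1.** *With probability tending to one:*

1. *the coefficient vectors of $a$, $b$, $r$ and $E$ have Euclidean norm at most $n$;*
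2. *all zeros of $a$ in $|z|\le\sqrt\rho$ are good;*
3. *the points of the circle $|z|=\rho$ that are not good have normalised measure at most $n^{-19}$.*

*Proof.* We use a lacunary subsequence, as in Tao and Vu (2015). Choose $u>0$ with $\pi_0=P(\sigma_{\min}|Z_1|\ge u)>0$, and put $J=\lceil60\ell/\pi_0\rceil$. Let $\Omega\in\mathcal M$ be the event on which

- $R+\|\varepsilon\|_2+\sum_t|\iota_t|\le n$, and
- for each power of two $L$ with $JL\le n$, at least $30\ell$ of the numbers $|\varepsilon_L|,|\varepsilon_{2L}|,\dots,|\varepsilon_{JL}|$ lie in $[u,\ell]$.

The second condition involves $O(\ell^2)$ errors, and each exceeds $\ell$ in modulus with probability $O(\ell^{-4})$. Together with Hoeffding's inequality for the $|Z_t|$, and with (b) and (d), this gives $P(\Omega)\to1$.

Condition on $\mathcal M$, within $\Omega$, and fix $z$ with $1/R\le|z|\le\sqrt\rho$. Choose a power of two $L$ with $\ell^{-6}<|z|^L\le\ell^{-3}$. Then $L\le12m\log\ell$, so $JL\le n$.

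Among the terms $\varepsilon_{jL}z^{jL}$, retain those with $|\varepsilon_{jL}|\in[u,\ell]$. Their moduli decrease successively by a factor of at least $3$. The smallest is at least $u\ell^{-6J}>2\sqrt\theta$. Hence different choices of their signs give sums more than $2\sqrt\theta$ apart. Conditioning on the other signs, we obtain
$$
P\big(|E(z)|\le\sqrt\theta\mid\mathcal M\big)\le2^{-30\ell}\le n^{-20}.
$$

Given the data, $r(z)$ is a linear function of the Gaussian vector $b$, and its value at $b=a$ is $E(z)$. Since $a'(I+X'X)a=\|a\|_2^2+\|E\|_2^2\le n^2$, the Cauchy–Schwarz inequality shows that its second absolute moment is at least $|E(z)|^2/n^2$. Its real or imaginary part carries at least half of this variance. Therefore
$$
P(z\text{ is not good}\mid\mathcal M)\le n^{-20}+Cn\sqrt\theta\le2n^{-20}.
$$

Every zero of $a$ has modulus at least $1/R$, so a union bound gives the second claim. Fubini's theorem and Markov's inequality give the third. The first holds because $\|b\|_2^2+\|r\|_2^2$ has the $\chi^2_{p+1}$ distribution. ∎

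### 7.3 The logarithm of a random trigonometric polynomial

**Lemma 2.** *Let $w_1,\dots,w_n\ge0$ satisfy $\sum w_t^2=1$ and $\sum w_t^4\le\beta^2\le1$. Let $h_0$ be a deterministic continuous function with $|h_0|^2\le\beta$, and put*
$$
f(\omega)=h_0(\omega)+\sum_t\xi_tw_te^{it\omega}.
$$
*For each bounded real $g$ with $\int g=0$, with probability at least $1-n^{-5}$,*
$$
\Big|\int g\log\max(|f|,\theta^2)\Big|\le C\beta\ell^2\sqrt{\|g\|_{L^1}\|g\|_{L^\infty}} .
$$

*Proof.* Normalise $\|g\|_{L^1}=1$ and write $M=\|g\|_{L^\infty}\ge1$, so that $\|g\|_{L^2}\le\sqrt M$. Put $q=5\ell$. By Markov's inequality it suffices to bound the $q$-norm of the integral by $C\beta\sqrt M\ell^2$.

Let $\eta^2=C_1\beta\sqrt{Mq}$ with a large constant $C_1$. If $\eta>1$, the claim is trivial, because the truncated logarithm is bounded by $2\ell^{3/2}$. So assume $\eta\le1$. Then $\eta\ge4\beta\ge n^{-1/2}$.

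We identify $\mathbb C$ with $\mathbb R^2$. Consider $F=\int\gamma\,\psi(f)$ as a function of the signs in an index set $T$. Taylor's formula and Bessel's inequality give
$$
|DF|\le\max_{t\in T}w_t\,\|\gamma\nabla\psi(f)\|_{L^2}+2\beta\int|\gamma|\sup|\nabla^2\psi|. \tag{7}
$$
The supremum is over the disc of radius $2\max_Tw_t$ around $f(\omega)$. The function $\psi$ may also depend on $\omega$.

**Step 1: the small weights smooth the logarithm.** Let $T=\{t:w_t\le2\beta\}$. Then $\varsigma^2=\sum_Tw_t^2\ge3/4$. Write $f=h+f_T$, where $f_T$ contains the terms in $T$, and condition on $h$.

Put $K(\omega)=\sum_Tw_t^2e^{2it\omega}$. The covariance of $f_T(\omega)$ has eigenvalues $(\varsigma^2\pm|K|)/2$, and $\sum w_t^3\le\beta$. Let $W$ be standard complex Gaussian. By (5) and a comparison of the two Gaussian densities, the laws of $f_T(\omega)$ and $\varsigma W$ differ on each disc by at most $C(\beta+|K|)$. This is trivial when $|K|>1/2$. Hence, for a radial monotone $\psi$ with total variation $V$,
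$$
|\mathbb E\psi(f)-\mathbb E\psi(h+\varsigma W)|\le CV(\beta+|K|). \tag{8}
$$
Since $\|K\|_{L^2}\le\beta$, we also have $\int|g|(\beta+|K|)\le2\beta\sqrt M$.

For $k=1,2$ define
$$
\psi_k(x)=\frac{\eta^{2k-2}}{(|x|^2+\eta^2)^k},\qquad I_k=\int|g|\psi_k(f).
$$
These functions satisfy $\psi_k\le\eta^{-2}$, $|\nabla\psi_k|\le C\psi_k/\eta$ and $|\nabla^2\psi_k|\le C\psi_k/\eta^2$. They change by bounded factors over distances up to $\eta$. Thus (7) yields
$$
|DI_k|\le C\beta\sqrt M\,\eta^{-2}(1+I_k).
$$
For large $C_1$, (4) gives $\|I_k\|_q\le2\mathbb EI_k+1$. The density of $\varsigma W$ is bounded, so (8) implies
$$
\|I_1\|_q\le C\ell,\qquad\|I_2\|_q\le C. \tag{9}
$$

Now let $\chi(x)=\frac14\log(|x|^4+\eta^4)$. Distinguishing $|x|\ge\eta$ from $|x|<\eta$, we find
$$
0\le\chi(x)-\log\max(|x|,\theta^2)\le C\ell^{3/2}\eta^2\psi_2(x).
$$
By (9), replacing the truncated logarithm by $\chi$ costs at most $C\beta\sqrt M\ell^2$ in $q$-norm.

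Next, $|\nabla\chi|^2+|\nabla^2\chi|\le C\psi_1$. For $F=\int g\chi(f)$, (7) gives $|DF|\le C\beta(\sqrt{MI_1}+I_1)$. By (4) and (9),
$$
\|F-\mathbb EF\|_q\le C\beta\sqrt M\ell^{3/2}.
$$

Finally put $\Phi(x)=\mathbb E\chi(x+\varsigma W)$. We have $|f|,|h|\le n$. So making $\chi$ constant beyond radius $2n$ leaves $\chi(f)$ unchanged and alters $\Phi(h)$ by at most $1/n$. Applying (8) with $V\le C\ell$ gives
$$
\Big|\mathbb EF-\int g\Phi(h)\Big|\le C\beta\sqrt M\ell .
$$
All these bounds are uniform in $h$. It remains to bound $\int g\Phi(h)$.

**Step 2: the large weights.** The function $\Phi$ is even. Its derivatives of orders one to three are bounded by constants, because $|\nabla\chi(x)|\le1/|x|$ and $\varsigma^2\ge3/4$. Write $h=h_0+h_1$. Then
$$
\int g\Phi(h)=F_0+F_1+O(\beta),\qquad F_0=\int g\Phi(h_1),\quad F_1=\int g\,h_0\cdot\nabla\Phi(h_1).
$$
The variable $F_1$ is odd in the signs and hence centred. Since $w_t,|h_0|\le\sqrt\beta$, (7) gives $|DF_1|\le C\beta\sqrt M$. Thus $\|F_1\|_q\le C\beta\sqrt{Mq}$.

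For $F_0$ we use second order concentration, in the manner of Bobkov et al. (2019). For $t\ne u$ outside $T$,
$$
D_tD_uF_0=w_tw_u\int g\,\nabla^2\Phi(h_1)[e^{it\omega},e^{iu\omega}]+O\big(w_tw_u(w_t+w_u)\big),
$$
while $D_tD_tF_0=0$. A real bilinear form on $\mathbb C$ can be written as $\operatorname{Re}(Axy+Bx\bar y)$. So the integral is bounded by $|\alpha_{t+u}|+|\alpha'_{t-u}|$, where $\alpha$ and $\alpha'$ are Fourier coefficient sequences with squared norms at most $CM$. For each $j$ we have $\sum_tw_t^2w_{j\pm t}^2\le\beta^2$. Consequently,
$$
H^2:=\sum_{t,u}(D_tD_uF_0)^2\le C\beta^2M .
$$

As $F_0$ is even, $\mathbb ED_tF_0=\mathbb E\xi_tF_0=0$. Inequality (4) for second moments then gives $\mathbb E|DF_0|^2\le C\beta^2M$. By the triangle inequality, the discrete gradient of $|DF_0|$ has length at most $H$. Applying (4) first to $|DF_0|$ and then to $F_0$ yields
$$
\|F_0-\mathbb EF_0\|_q\le Cq\beta\sqrt M .
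$$

To bound the mean, replace the signs in $\mathbb E\Phi(h_1(\omega))$ one at a time by real standard Gaussians. This costs at most $C\sum w_t^3\le C\beta$. Next replace the covariance by the isotropic one with the same trace. As $\nabla^2\Phi$ is bounded, this costs at most $C|K_1(\omega)|$, where $K_1=\sum_{t\notin T}w_t^2e^{2it\omega}$. The resulting expectation does not depend on $\omega$. Since $\int g=0$ and $\|K_1\|_{L^2}\le\beta$, we get $|\mathbb EF_0|\le C\beta\sqrt M$. ∎

### 7.4 Proof of Theorem 1

We work on the event of Lemma 1. On the unit disc, $a$, $b$, $r$ and $E$ are bounded by $n^2$, and their derivatives by $n^3$.

Since $r\equiv bY$ modulo $z^{n+1}$, equation (2) shows that $z^{n+1}$ divides the polynomial $ar-bE$. Hence
$$
|ar-bE|\le2n^4e^{-\mu\ell^2/2}\qquad(|z|\le\sqrt\rho).
$$
If $d(z)\ge\theta^2$ and $|r(z)|\ge\theta$, then (e) gives $|ar|\ge\exp(-4\mu\ell^{3/2})$. Therefore
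$$
\Big|\frac{bE}{ar}-1\Big|\le n^{-20}\quad\text{whenever } |z|\le\sqrt\rho,\ \ d(z)\ge\theta^2,\ \ |r(z)|\ge\theta. \tag{10}
$$

**Step 1: matching the zeros.** Take the union of the open discs of radius $\theta^2$ around the zeros of $a$. Let $U$ consist of those components that meet $|z|\le\rho$. Each component has diameter at most $2p\theta^2$. So $\bar U$ lies in the annulus $1/(2R)\le|z|\le\sqrt\rho$. The centres of the discs are good, and hence $|E|,|r|\ge\theta$ on $\bar U$.

By (10) and Rouché's theorem, $a$ and $b$ have equally many zeros in each component of $U$. Also by (10), every point of $\mathcal Z$ lies in $U$. Conversely, every zero of $b$ in $U$ with modulus below $\rho$ belongs to $\mathcal Z$.

Let $a_U$ and $b_U$ be the products of $1-z/\zeta$ over the zeros in $U$ of $a$ and $b$, respectively. They are real and have equal degree. Define
$$
a^\circ=a\,b_U/a_U .
$$
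Pair the zeros $\zeta$ of $a$ with the zeros $\zeta'$ of $b$ within each component. If $d(z)\ge\theta$, then
$$
\frac{1-z/\zeta'}{1-z/\zeta}=\frac\zeta{\zeta'}\cdot\frac{\zeta'-z}{\zeta-z}=1+O(p\theta).
$$
Multiplying these factors gives
$$
a^\circ(z)/a(z)=1+O(p^2\theta). \tag{11}
$$
The same estimate for $b_U/a_U$ holds on the whole unit circle, whose distance from $U$ exceeds $\theta$. Parseval's identity gives $\|a^\circ-a\|_2\le n^{-2}$.

**Step 2: the representation.** The polynomial $a/a_U$ has no zeros in $|z|\le\rho$. So the product over $\mathcal Z$ in the algorithm equals $a^\circ/(a^\circ)^\sharp$, and
$$
\widehat a=\frac{a^\circ}{E^\sharp}\cdot\frac{(bE)^\sharp}{(a^\circ r)^\sharp}. \tag{12}
$$

Put $\Delta=\log|bE/(a^\circ r)|$ on the circle $|z|=\rho$. By Lemma 1, (10) and (11), we have $|\Delta|\le n^{-19}$ outside a set of measure at most $2n^{-19}$.

For any $\zeta$, the Fourier series of $\log|\rho e^{i\omega}-\zeta|$ shows that its variance in $\omega$ is at most $1$. Thus $\Delta$ has standard deviation at most $4n$. Since $|\Delta|\le n$ on at least half of the circle, its mean is $O(n)$, and so $\|\Delta\|_{L^2}\le Cn$. The Cauchy–Schwarz inequality on the exceptional set now gives $\|\Delta\|_{L^1}\le Cn^{-8}$.

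By (f) we have $p\le m$, so $\rho^{-j}\le e$ for $j\le p$. Hence (3) and (12) give $\widehat a=a^\circ\exp(N)$ with $\|N+\log E^\sharp\|_\infty\le n^{-7}$.

**Step 3: the size of the noise term.** Define
$$
v^2=\sum_t\rho^{2t}\varepsilon_t^2,\qquad w_t=\frac{\rho^t|\varepsilon_t|}{v},\qquad f(\omega)=\frac{E(\rho e^{i\omega})}{v}.
$$
By (b) and the law of large numbers, $v^2\ge m/C$ with probability tending to one. Furthermore, $\sum_t\rho^{4t}\varepsilon_t^4=O_P(m)$. Using (c) and (d), we can apply Lemma 2 conditionally on $\mathcal M$, with
$$
\beta=\max\Big\{\Big(\sum_t w_t^4\Big)^{1/2},\ v^{-2}\Big(\sum_t|\iota_t|\Big)^2\Big\}=O_P(m^{-1/2}).
$$

With probability tending to one, $v\le n$. Then $|f|\ge\theta^2$ at good points. The argument used for $\Delta$ shows that $\log|f|$ and $\log\max(|f|,\theta^2)$ differ by at most $Cn^{-8}$ in $L^1$.

Apply Lemma 2 to $g(\omega)=\cos(j\omega)$ for $1\le j\le p$. Since $|f|$ is even, (3) and a union bound give
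$$
\|N\|_\infty=O_P(\ell^2/\sqrt m).
$$

By (3), the value at $e^{ix}$ of the truncated series $\log E^\sharp$ is the integral of $\log|f|$ against
$$
2\sum_{j=1}^p\rho^{-j}e^{ij(x-\omega)} .
$$
This kernel has mean zero and supremum at most $Cp$. Summation by parts shows that its $L^1$ norm is at most $C\ell$. Apply Lemma 2 to its real and imaginary parts at $8p$ equally spaced points $x$. By Bernstein's inequality, a polynomial of degree $p$ is bounded on the circle by twice its maximum over these points. Therefore
$$
\|N\|_{\rm op}=O_P\big(\ell^{5/2}\sqrt{p/m}\big).
$$
Substituting $m=n/(\mu\ell^2)$ completes the proof. ∎

### 7.5 Proof of Theorem 2

Theorem 1 gives $\|N\|_\infty=o_P(\lambda)$ and $\|N\|_{\rm op}=o_P(\delta)$. Put $\nu=a^\circ-a+a^\circ N$. With probability tending to one,
$$
a^\circ\in\mathcal K,\qquad\|N\|_{\rm op}\le\delta\le\tfrac1{16},\qquad\|\nu\|_\infty\le\lambda/2,\qquad\|\widehat a-a^\circ\|_2\le1 .
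$$
We work on this event.

For $c\in\mathcal K$ let $x=a^\circ/c-1$. Since both $c$ and $a^\circ$ belong to $\mathcal K$,
$$
\|x\|_{\rm op}\le\frac{2\delta}{1-\delta}\le3\delta .
$$
We have $\log(\widehat a/c)=\log(1+x)+N$ and $cx=a^\circ-c$. Hence
$$
c\big(1+\log(\widehat a/c)\big)=a+\nu+(a^\circ-c)\Big(\sum_{i\ge1}\frac{(-x)^i}{i+1}-N\Big).
$$
The last bracket has operator norm at most $4\delta$. Writing $e_k=\|c^{[k]}-a^\circ\|_2$, we conclude that
$$
\|y^{[k]}-a-\nu\|_2\le4\delta e_{k-1}. \tag{13}
$$

Soft thresholding of $a+\nu$ sets every irrelevant coefficient to zero and has error at most $3\lambda/2$ in each other coefficient. It is also nonexpansive. So (13) gives
$$
\|a^{[k]}-a\|_2\le\tfrac32\lambda\sqrt s+4\delta e_{k-1}. \tag{14}
$$
Projection onto $\mathcal K$ does not increase the distance to $a^\circ$. Therefore $e_k\le\frac32\lambda\sqrt s+n^{-2}+4\delta e_{k-1}$, and by induction
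$$
e_k\le2.1\,\lambda\sqrt s+(4\delta)^k .
$$
For $k\ge\ell$ we have $(4\delta)^k\le1/n=o(\lambda)$. The bound $(4\delta)^k=o(\lambda)$ also holds for fixed $k>1/\gamma$ when $p\mu\le n^{1-\gamma}$. In either case (14) yields $\|a^{[k]}-a\|_2\le3\lambda\sqrt s$, which is the first claim.

The additional growth condition says that $\delta\sqrt s\to0$. Then the right side of (13) is eventually at most $\lambda/2$, so $\|y^{[k]}-a\|_\infty\le\lambda$. Soft thresholding therefore removes every irrelevant lag, has error at most $2\lambda$ in each coordinate, and preserves the sign of every coefficient larger than $2\lambda$ in modulus. ∎
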